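# Additive Energy Decides When Linear Estimators of Bounded Signals Are Near-Minimax in Block Circulant Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of $N$ input vectors of fixed dimension, each of Euclidean norm at most $L$, from the outputs of a known, full rank, block circulant system with Gaussian noise. The minimax mean-squared error (MSE) of linear estimators is determined, within a factor of 2, by $L$ and by the MSE $s^2$ of least squares (LS). We show that the minimax MSE over *all* estimators depends on a further quantity, the additive energy $\mathcal E$ of the spectrum of the LS error. In any family of such systems, linear estimators are minimax up to a bounded factor, for all $L$, if and only if $\mathcal E$ is bounded away from zero. For fixed $s$ and $L$, the minimax MSE per channel tends to zero if and only if $\mathcal E\to0$, whereas the linear minimax MSE never does. When $\mathcal E\to0$ and the LS error is isotropic within each channel, we find the exact limit of the minimax MSE under an $\ell_p$ constraint, $2\le p<\infty$. We also bound the minimax MSE in terms of the weak $\ell_1$ norm of the spectrum. As examples, we determine the minimax MSE within a factor $O(\log\log N)$ for recovering a bounded periodic image from its noisy gradient and, when $L=s$, for a five-point wave filter.

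## 1 Introduction

In image restoration, array processing and communications, many unknown inputs must be recovered from noisy linear mixtures. Often the only reliable prior information is a bound on each input, such as the range of a pixel or the peak power of a transmitter.

Beck, Eldar and Ben-Tal [1] found the minimax *linear* estimator for block circulant systems under such bounds. For a known complex system and Euclidean bounds $\|\mathbf x_k\|\le L$, it is a shrunken LS estimator. Its MSE per channel is

$$\Pi(L)=\frac{s^2L^2}{s^2+L^2},\tag{1}$$

where $s^2$ is the MSE per channel of LS. The same value is obtained when only the average power is bounded [2]. Thus linear estimators gain nothing from the individual bounds, and they see the system only through $s$. This leaves the question of whether, and for which systems, nonlinear estimators can do much better.

Linear estimators are asymptotically minimax on regular ellipsoids [3], and they are within a factor 1.25 of minimax on boxes when the noise coordinates are independent [4]. Large nonlinear gains are usually associated with sparsity, in white noise [5] and in correlated noise [6]. For arbitrary system matrices, the closest result is that of Juditsky and Nemirovski [7]. In our setting with $L=s$, it bounds the nonlinear gain by $O(\log N)$, but it does not identify the systems for which the gain is large. Neykov's entropy characterization [8] concerns white noise, and his efficient estimators [9] allow a polylogarithmic loss.

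In this paper we identify these systems. We assume throughout that the system is known, block circulant and of full column rank, and that the noise is Gaussian. Let $\mu$ be the spectrum of the LS error, normalized to total mass one, and define its *additive energy*

$$\mathcal E=\sum_{\omega_1+\omega_2+\omega_3+\omega_4=0}\ \min_i\mu(\omega_i)^3,\qquad \Lambda=\log(e/\mathcal E).\tag{2}$$

Let $\Gamma$ be the supremum over $L$ of the ratio of the linear minimax MSE to the minimax MSE. Our main result is that

$$c_m\,\frac{\Lambda}{\log 2\Lambda}\le\Gamma\le C_m\,\mathcal E^{-C},\tag{3}$$

where $c_m,C_m$ depend only on the dimension $m$ of one input and $C$ is absolute. The gain is therefore bounded exactly when $\mathcal E$ is bounded below. This means that $\mu$ dominates a fixed multiple of the uniform distribution on a set of frequencies that is nearly closed under addition.

When $\mathcal E\to0$ there is also an exact answer. Under the constraint $N^{-1}\sum_k\|\mathbf x_k\|^p\le L^p$, $2\le p<\infty$, and for an LS error that is isotropic within each channel, the minimax MSE converges to $\Pi(L/\gamma)$. Here $\gamma$ is the $L_p$ norm of an isotropic Gaussian vector of unit power.

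Unbounded gains occur in elementary systems. For a periodic image observed through its gradient and its mean, in noise of variance $\sigma^2$, the linear minimax MSE has order $\min\{\sigma^2\log N,L^2\}$. The minimax MSE has order $\min\{\sigma^2\log N,\sigma L,L^2\}$, within a factor $\log\log N$. A five-point filter gives a gain of order at least $\log N/\log\log N$, nearly the most that [7] allows for any matrix.

Our upper bounds start from the fact that a Bayes estimator is a gradient, so its derivatives are symmetric tensors. When $\mathcal E$ is small, this symmetry forces a typical coordinate of the estimator to be nearly affine in the noise at that coordinate, for every prior. A bounded, nearly affine function has a small slope, and the average slope gives the Bayes risk.

Several ingredients have precedents. Thin spectra can force Gaussian behavior in ergodic theory [10], and good channel codes must have large peaks [11]. A nearly linear conditional mean implies a nearly Gaussian prior [12]; we prove the two versions of this principle that we need. Selecting a noise level by averaging the derivative of the Bayes risk is a standard device [13], as is our use of Šidák's inequality [14].

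Our general upper bounds are obtained through Bayes estimators, and we do not claim that these can be computed efficiently. For the five-point filter we give a quadratic program that achieves an unbounded gain.

Section 2 formulates the problem, and Section 3 develops the Fourier estimates. Section 4 contains the upper bounds and the exact limit. In Section 5 we prove the converse, using Freiman's theorem. Examples are given in Section 6.

## 2 Problem Formulation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $ca\le b\le Ca$. Channels are indexed by an abelian group $G$ of order $N$, such as $\mathbb Z_N$ or $\mathbb Z_M^2$. We write $\operatorname{avg}_k$ for the average over $G$. The characters of $G$ are $\chi_\omega$, $\omega\in\widehat G$, with $\widehat G$ written additively.

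We observe

$$\mathbf y_k=\sum_{i\in G}\mathbf H_{i-k}\mathbf x_i+\mathbf w_k,\qquad k\in G,\quad \mathbf x_i\in\mathbb R^m,\tag{4}$$

or $\mathbf y=\mathbf H\mathbf x+\mathbf w$. The real matrix $\mathbf H$ is known and has full column rank. The noise is zero-mean Gaussian, with known block circulant covariance $\mathbf C\succ0$. A complex system with circular noise is included as a real system with twice the block size.

The LS estimate is a sufficient statistic, and it has the form

$$\mathbf z=\mathbf x+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(0,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=(\mathbf H^T\mathbf C^{-1}\mathbf H)^{-1}.$$

The $(k,i)$ block of $\boldsymbol\Sigma$ is $\boldsymbol\Sigma_{i-k}$. Let $\widehat{\boldsymbol\Sigma}(\omega)=\sum_k\chi_\omega(k)\boldsymbol\Sigma_k$. The vectors $\chi_\omega\otimes\mathbf u$, with $\mathbf u$ running over an eigenbasis of $\widehat{\boldsymbol\Sigma}(\omega)$, form an eigenbasis of $\boldsymbol\Sigma$. Define

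$$q(\omega)=\frac1N\operatorname{Tr}\widehat{\boldsymbol\Sigma}(\omega),\qquad s^2=\sum_\omega q(\omega)=\operatorname{Tr}\boldsymbol\Sigma_0,\qquad \mu=q/s^2 .$$

Note that $q(-\omega)=q(\omega)$.

For $2\le p<\infty$ let $\mathcal X_p=\{\mathbf x:\operatorname{avg}_k\|\mathbf x_k\|^p\le L^p\}$, and let $\mathcal X_\infty=\{\mathbf x:\max_k\|\mathbf x_k\|\le L\}$. The minimax MSE is

$$R_p=\inf_{\hat{\mathbf x}}\sup_{\mathbf x\in\mathcal X_p}\frac1N E\|\hat{\mathbf x}-\mathbf x\|^2 .$$

We denote by $R_p^{\rm lin}$ the same quantity for linear estimators. Bayes risks are also divided by $N$.

The real version of the linear result of [1] is

$$\Pi(L/\sqrt2)\le R_p^{\rm lin}\le\Pi(L).\tag{5}$$

The upper bound is achieved by $L^2\mathbf z/(s^2+L^2)$. For the lower bound, choose a basis eigenvector $\chi_\omega\otimes\mathbf u$, $\|\mathbf u\|=1$, with probability proportional to its eigenvalue. Put $\mathbf x_k=L\operatorname{Re}(e^{i\theta}\chi_\omega(k)\mathbf u)$ with a uniform phase $\theta$. This prior lies in $\mathcal X_\infty$ and has covariance $L^2\boldsymbol\Sigma/(2s^2)$, so its best linear risk is $\Pi(L/\sqrt2)$. For complex systems the real part is not needed, and $R_p^{\rm lin}=\Pi(L)$.

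We use two standard facts. By the minimax theorem, $R_p$ is the supremum of the Bayes risks of priors on $\mathcal X_p$. Moreover, a Bayes risk cannot decrease when $\boldsymbol\Sigma$ increases in the semidefinite order.

Each of the $m$ coordinates of $\boldsymbol\xi$ has spectrum at most $q$. Estimating the coordinates separately gives

$$R_\infty\le m\,R_\infty^{\rm sc},\tag{6}$$

where $R_\infty^{\rm sc}$ refers to the system with $m=1$ and spectrum $q$.

## 3 The Error Spectrum and Symmetric Tensors

### 3.1 General Properties

For $A\subset\widehat G$, let $Q(A)$ be the number of solutions of $a+b=c+d$ in $A$. Then $|A|^4/|A+A|\le Q(A)\le|A|^3$. The level sets $A_u=\{\mu>u\}$ are symmetric, and

$$\mathcal E=3\int_0^\infty u^2Q(A_u)\,du,\qquad \int_0^\infty|A_u|\,du=1,\qquad u|A_u|\le1.\tag{7}$$

Directly from (2), we have $(\max\mu)^3\le\mathcal E\le1$.

We also use the weak $\ell_1$ norm of the spectrum,

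$$\kappa^2=\sup_{u>0}\ u\,|\{\omega:q(\omega)>u\}|\ \le s^2 .$$

### 3.2 Diagonals of Symmetric Tensors

In this subsection $m=1$. Let $\mathbf v_k=\boldsymbol\Sigma^{1/2}\mathbf e_k$, where $\mathbf e_k$ is the $k$th coordinate vector, so that $\|\mathbf v_k\|=s$. For a tensor $T$ on $\mathbb R^N$, we write $T[\mathbf v]$ for its contraction with $\mathbf v$ in one argument. Define

$$B_r(\eta)=\sum_{\omega_0+\dots+\omega_r=\eta}\frac{q(\omega_0)\cdots q(\omega_r)}{\bar q},\qquad \bar q=\frac{q(\omega_0)+\dots+q(\omega_r)}{r+1}.$$

**Lemma 3.1** *Let $T$ be a symmetric tensor of order $r+1$, and let $d_k=T[\mathbf v_k,\dots,\mathbf v_k]$. Then*

$$(\operatorname{avg}_kd_k)^2\le B_r(0)\operatorname{avg}_k\|T[\mathbf v_k]\|^2,\qquad \operatorname{avg}_kd_k^2\le\max_\eta B_r(\eta)\operatorname{avg}_k\|T[\mathbf v_k]\|^2 .$$

**Proof:** In the orthonormal basis $\mathbf u_\omega=\chi_\omega/\sqrt N$ we have $\mathbf v_k=\sum_\omega\sqrt{q(\omega)}\,\overline{\chi_\omega(k)}\,\mathbf u_\omega$. Extend $T$ multilinearly to complex vectors, and put $t=T[\mathbf u_{\omega_0},\dots,\mathbf u_{\omega_r}]$. By Parseval's identity and the symmetry of $T$,

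$$\operatorname{avg}_k\|T[\mathbf v_k]\|^2=\sum q(\omega_0)|t|^2=\sum\bar q\,|t|^2 .$$

The coefficient of $\overline{\chi_\eta(k)}$ in $d_k$ is the sum of $t\prod_i\sqrt{q(\omega_i)}$ over the tuples adding up to $\eta$. By the Cauchy–Schwarz inequality, its squared modulus is at most $B_r(\eta)\sum\bar q|t|^2$, with the sum over the same tuples. Take $\eta=0$ for the first claim, and sum over $\eta$ for the second. $\square$

**Lemma 3.2** *We have $\max_\eta B_2(\eta)\le5s^4\mathcal E^{1/4}$. For every $r\ge1$, we have $B_r(0)\le C^r\,r!\,s^2\kappa^{2r-2}$.*

**Proof:** See Appendix A. $\square$

## 4 Upper Bounds on the Minimax MSE

### 4.1 The Structure of Bayes Estimators

Let $m=1$, and let $\mathbf x$ have a compactly supported prior $\pi$. Denote the posterior mean and covariance by $\hat{\mathbf x}(\mathbf z)$ and $\mathbf K(\mathbf z)$. The Bayes risk is $V=\operatorname{avg}_kE\mathbf K_{kk}$. With

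$$F(\mathbf z)=\log\int\exp\left(\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf z-\tfrac12\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x\right)d\pi(\mathbf x),$$

we have $\hat{\mathbf x}=\boldsymbol\Sigma\nabla F$, and the Jacobian of $\hat{\mathbf x}$ is $\mathbf K\boldsymbol\Sigma^{-1}$. All derivatives of $F$ of positive order are bounded.

Write $\boldsymbol\xi=\boldsymbol\Sigma^{1/2}\mathbf g$ with $\mathbf g$ standard Gaussian. For fixed $\mathbf x$, let $\Phi(\mathbf g)=F(\mathbf x+\boldsymbol\Sigma^{1/2}\mathbf g)$. Then

$$f_k(\mathbf g):=\hat x_k(\mathbf z)=\langle\mathbf v_k,\nabla\Phi(\mathbf g)\rangle,\qquad \xi_k=\langle\mathbf v_k,\mathbf g\rangle.\tag{8}$$

The vector $\boldsymbol\xi^{(k)}=\boldsymbol\xi-\boldsymbol\Sigma\mathbf e_k\xi_k/s^2$ is independent of $\xi_k$. We measure the nonlinearity of $\hat x_k$ as a function of $\xi_k$ by

$$\delta_k=\min_{a,b}E\left[(\hat x_k-a-b\xi_k)^2\mid\mathbf x,\boldsymbol\xi^{(k)}\right].$$

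The following lemma is the key to Theorems 4.1 and 4.3.

**Lemma 4.1** *For every compactly supported prior and every $0<\epsilon\le1/2$, there is a $t\in[1-\epsilon,1]$ such that, in the model with noise covariance $\boldsymbol\Sigma/t$,*

$$\operatorname{avg}_kE\delta_k\le7s^2\mathcal E^{1/8}/\epsilon .$$

**Proof:** Put $\beta=5\mathcal E^{1/4}$ and $r=\lceil\beta^{-1/2}\rceil$. First consider the covariance $\boldsymbol\Sigma$, and fix $\mathbf x$. Let $\tilde\Phi$ be the part of the Hermite expansion of $\Phi$ of total degree at most $r+1$. Then $\tilde f_k=\langle\mathbf v_k,\nabla\tilde\Phi\rangle$ is the part of $f_k$ of degree at most $r$.

A component of degree $j$ contributes $j$ times its squared norm to $E\|\nabla f_k\|^2$, and $j(j-1)$ times its squared norm to $E\|\nabla^2f_k\|^2$. Hence

$$E(f_k-\tilde f_k)^2\le\frac{E\|\nabla f_k\|^2}{r+1},\qquad E\|\nabla^2\tilde f_k\|^2\le(r-1)E\|\nabla f_k\|^2.\tag{9}$$

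Now expand $f_k$ in orthonormal coordinates, one of which is $\xi_k/s$. Then $E[\delta_k\mid\mathbf x]$ is the squared norm of the terms of degree at least two in that coordinate. For $\tilde f_k$, the squared norm of these terms is at most half the mean square of the second derivative in that coordinate. Therefore

$$E[\delta_k\mid\mathbf x]\le\frac1{2s^4}E\left(\nabla^3\tilde\Phi[\mathbf v_k,\mathbf v_k,\mathbf v_k]\right)^2+E(f_k-\tilde f_k)^2 .$$

Apply Lemmas 3.1 and 3.2 to $T=\nabla^3\tilde\Phi(\mathbf g)$, for which $T[\mathbf v_k]=\nabla^2\tilde f_k(\mathbf g)$. Using (9) and averaging over $\mathbf x$, we obtain

$$\operatorname{avg}_kE\delta_k\le\left(\frac{\beta(r-1)}2+\frac1{r+1}\right)\operatorname{avg}_kE\|\nabla f_k\|^2\le\frac{3\sqrt\beta}{2N}E\operatorname{Tr}(\mathbf K\boldsymbol\Sigma^{-1}\mathbf K).\tag{10}$$

Replacing $\boldsymbol\Sigma$ by $\boldsymbol\Sigma/t$ does not change $\mathcal E$. Let $V(t)$ and $\mathbf K_t$ be the resulting Bayes risk and posterior covariance. The derivative formula of [15, Theorem 2] gives

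$$V'(t)=-N^{-1}E\operatorname{Tr}(\mathbf K_t\boldsymbol\Sigma^{-1}\mathbf K_t).$$

Thus the right side of (10) becomes $-\frac32\sqrt\beta\,tV'(t)$. Since $0\le V(t)\le s^2/t$, some $t\in[1-\epsilon,1]$ has $-V'(t)\le2s^2/\epsilon$. Finally, $3\sqrt5<7$. $\square$

### 4.2 Amplitude Constraints

We first quantify the fact that a bounded posterior mean with a positive slope cannot be too nearly affine.

**Lemma 4.2** *Let $\nu$ be a probability measure on $[-1,1]$, let $\Theta(h)=\log\int e^{hx}d\nu(x)$, and let $h\sim\mathcal N(0,s^{-2})$ with $s\ge1$. If $b=E\Theta''(h)>0$, then*

$$\min_{a,b'}E\left(\Theta'(h)-a-b'h\right)^2\ge\exp\left(-\frac Cb\log\frac{2s}b\right).$$

**Proof:** See Appendix B. $\square$

**Theorem 4.1 (Energy Bound)** *For every system (4) and every $L>0$,*

$$R_\infty\le CmL^2\,\frac{\log\left(2\Lambda\max\{1,s/L\}\right)}{\Lambda}.$$

**Proof:** By (6) and scaling, we may assume that $m=L=1$. Multiplying $\boldsymbol\Sigma$ by a constant greater than one if necessary, we may also assume that $s\ge1$.

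Fix a prior on $\mathcal X_\infty$, and pass to the covariance $\boldsymbol\Sigma/t$ given by Lemma 4.1 with $\epsilon=1/2$. It suffices to bound the new Bayes risk $V$, which we may assume positive.

Given $\mathbf x$ and $\boldsymbol\xi^{(k)}$, we have $\mathbf z=\mathbf z^\circ+h(\boldsymbol\Sigma/t)\mathbf e_k$, where $\mathbf z^\circ$ is fixed and $h=t\xi_k/s^2\sim\mathcal N(0,t/s^2)$. The posterior at $\mathbf z$ is the posterior at $\mathbf z^\circ$ reweighted by $e^{hx_k}$. Hence $\hat x_k=\Theta'(h)$ and $\mathbf K_{kk}=\Theta''(h)$, for a function $\Theta$ as in Lemma 4.2.

The variable $b_k=E[\mathbf K_{kk}\mid\mathbf x,\boldsymbol\xi^{(k)}]$ lies in $[0,1]$. For a uniformly random $k$ it has mean $V$, so $b_k\ge V/2$ with probability at least $V/2$. The two lemmas give

$$14s^2\mathcal E^{1/8}\ge\frac V2\exp\left(-\frac CV\log\frac{6s}V\right).$$

Taking logarithms yields $\Lambda\le(C/V)\log(2s/V)$. Thus either $V\le1/\Lambda$ or $V\le C\log(2s\Lambda)/\Lambda$. $\square$

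The next bound is stronger when the LS error is divided among many scales.

**Theorem 4.2 (Weak $\ell_1$ Bound)** *For every system (4) and every $L>0$,*

$$R_\infty\le Cm\,\kappa L\log(2s/\kappa).$$

**Proof:** By (6) we may take $m=1$. Fix a prior on $\mathcal X_\infty$ with Bayes risk $V$, and define

$$\psi(\tau)=\operatorname{avg}_kE\,\hat x_k(\mathbf z+\tau\boldsymbol\Sigma\mathbf e_k)=\operatorname{avg}_kE\left[f_k(\mathbf g)\,e^{\tau\xi_k-\tau^2s^2/2}\right].$$

The function $\psi$ is entire. It satisfies $|\psi|\le L$ on the real line, and $\psi'(0)=V$.

Let $T=E\nabla^{r+1}\Phi(\mathbf g)$, with the expectation over both $\mathbf x$ and $\mathbf g$. By (8),

$$\psi^{(r)}(0)=\operatorname{avg}_kT[\mathbf v_k,\dots,\mathbf v_k],\qquad T[\mathbf v_k]=E\nabla^rf_k .$$

The Hermite identity $E_{\mathbf g}f_k^2=\sum_r\|E_{\mathbf g}\nabla^rf_k\|^2/r!$ and Jensen's inequality give $\|T[\mathbf v_k]\|^2\le r!L^2$. By Lemmas 3.1 and 3.2, there is an absolute constant $C_0$ with

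$$|\psi^{(r)}(0)|/r!\le L(s/\kappa)(C_0\kappa)^r,\qquad r\ge1 .$$

Put $\tau_0=1/(2C_0\kappa)$ and $d=\lceil\log_2(2s/\kappa)\rceil$. On $[-\tau_0,\tau_0]$, the Taylor polynomial of $\psi$ of degree $d$ is within $L$ of $\psi$, so it is bounded by $2L$. Bernstein's inequality for polynomials now gives $V=\psi'(0)\le2Ld/\tau_0$. $\square$

### 4.3 The Exact Limit for Moment Constraints

Let $X\sim\nu$ and $Z\sim\mathcal N(0,1)$ be independent scalars, and let $\eta_\nu(y)=E[X\mid X+Z=y]$. Let $\operatorname{mmse}(\nu)$ be the MSE of $\eta_\nu$, and put

$$\delta(\nu)=E\min_{a,b}E\left[(\eta_\nu(X+Z)-a-bZ)^2\mid X\right].$$

**Lemma 4.3** *Given $2\le p<\infty$ and $\alpha,\epsilon>0$, there are $\lambda,C_*>0$ such that every compactly supported $\nu$ satisfies*

$$\operatorname{mmse}(\nu)\le\frac{\alpha^2}{1+\alpha^2}+\epsilon+\lambda\left(E|X|^p-E|\alpha Z|^p\right)+C_*\delta(\nu).$$

**Proof:** See Appendix C. $\square$

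**Theorem 4.3 (Exact Minimax MSE)** *Fix $m,s,L$ and $2\le p<\infty$. Let $\gamma=(E\|\mathbf Z\|^p)^{1/p}$, where $\mathbf Z\sim\mathcal N(0,\mathbf I_m/m)$. Along any sequence of systems (4) with $\boldsymbol\Sigma_0=(s^2/m)\mathbf I_m$ and $\mathcal E\to0$,*

$$R_p\longrightarrow\Pi(L/\gamma)=\frac{s^2L^2}{\gamma^2s^2+L^2}.$$

**Proof:** Put $\alpha=L/(\gamma s)$ and $s_0^2=s^2/m$. We begin with the upper bound. Fix $0<\epsilon\le1/2$ and a prior on $\mathcal X_p$, with Bayes estimator $\hat{\mathbf x}$.

For a unit vector $\mathbf u\in\mathbb R^m$, consider the scalar system with inputs $x_k=\langle\mathbf u,\mathbf x_k\rangle$ and observations $\langle\mathbf u,\mathbf z_k\rangle$. Its noise variance is $s_0^2$. Its normalized spectrum is at most $m\mu$, so its energy is at most $m^3\mathcal E$. Enlarge its noise by the factor $1/t$ from Lemma 4.1. The resulting Bayes risk is at least

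$$V_{\mathbf u}=\operatorname{avg}_kE\langle\mathbf u,\hat{\mathbf x}_k-\mathbf x_k\rangle^2 .$$

In this scalar system, let $\mathbf z^{(k)}$ be the image of the observation under the linear map $\boldsymbol\xi\mapsto\boldsymbol\xi^{(k)}$. The observation is equivalent to the pair $(\mathbf z^{(k)},x_k+\xi_k)$, and $\xi_k$ is independent of $(\mathbf x,\mathbf z^{(k)})$.

Let $\nu_k$ be the conditional law of $\sqrt t\,x_k/s_0$ given $\mathbf z^{(k)}$. Then $E\operatorname{mmse}(\nu_k)$ is $t/s_0^2$ times the Bayes MSE of $x_k$, and $E\delta(\nu_k)=tE\delta_k/s_0^2$. Averaging Lemma 4.3, we obtain

$$\frac{(1-\epsilon)V_{\mathbf u}}{s_0^2}\le\frac{\alpha^2}{1+\alpha^2}+\epsilon+\lambda\left(\frac{\operatorname{avg}_kE|\langle\mathbf u,\mathbf x_k\rangle|^p}{s_0^p}-E|\alpha Z|^p\right)+\frac{7C_*(m^3\mathcal E)^{1/8}}\epsilon .$$

Now average over a uniform unit vector $\mathbf u$. By rotation invariance, the average of $|\langle\mathbf u,\mathbf a\rangle|^p$ is a constant times $\|\mathbf a\|^p$. Substituting $\mathbf a=\mathbf Z$ shows that the constant is $m^{-p/2}\gamma^{-p}E|Z|^p$. The term containing $\lambda$ therefore has a nonpositive average. The average of $mV_{\mathbf u}$ is the Bayes risk of the original prior. Since the bound is uniform in the prior, letting $\mathcal E\to0$ and then $\epsilon\to0$ gives

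$$\limsup R_p\le s^2\alpha^2/(1+\alpha^2)=\Pi(L/\gamma).$$

For the lower bound we use a Gaussian prior, as in [3]. Let $\mathbf x\sim\mathcal N(0,\theta\boldsymbol\Sigma)$ with $\theta<\alpha^2$. Its Bayes risk is $s^2\theta/(1+\theta)$.

The mean of $\operatorname{avg}_k\|\mathbf x_k\|^p$ is $(\sqrt\theta s\gamma)^p<L^p$. By the Gaussian Poincaré inequality, its variance is at most a fixed multiple of $\lambda_{\max}(\boldsymbol\Sigma)/N\le s^2\mathcal E^{1/3}$. Hence $P(\mathbf x\notin\mathcal X_p)\to0$. By projection, we may restrict attention to estimators with values in $\mathcal X_p$. Then

$$\frac{s^2\theta}{1+\theta}\le R_p+E\left[(L+\|\mathbf x\|/\sqrt N)^2\,1_{\{\mathbf x\notin\mathcal X_p\}}\right].$$

The last term tends to zero by the Cauchy–Schwarz inequality. Letting $\theta\uparrow\alpha^2$ completes the proof. $\square$

**Remark:** The condition on $\boldsymbol\Sigma_0$ holds automatically for real or complex scalar inputs. In the complex case, $R_p^{\rm lin}/R_p\to(\gamma^2s^2+L^2)/(s^2+L^2)$. This limit exceeds one for every $p>2$.

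## 5 Characterization of Near-Optimal Linear Estimation

### 5.1 Priors on Structured Frequency Sets

Call $S\subset G$ a *sampling set* for $A\subset\widehat G$ if $\max_G|f|\le2\max_S|f|$ for every $f$ in the span of $\{\chi_\omega:\omega\in A\}$. Necessarily $|S|\ge|A|$.

**Lemma 5.1** *Let $A$ be nonempty and symmetric, let $q\ge u>0$ on $A$, and let $S$ be a sampling set for $A$. There is a prior on $\mathcal X_\infty$, supported on signals with frequencies in $A$, whose Bayes risk is at least*

$$\frac cm\min\left\{u|A|,\ \frac{L^2}{\log(4m|S|/|A|)}\right\}.$$

**Proof:** Put $\lambda=Nu/m$. Consider the span of the eigenvectors of $\boldsymbol\Sigma$ with frequency in $A$ and eigenvalue at least $\lambda$. It is closed under conjugation, so it defines a real subspace, of dimension $n\ge|A|$. The orthogonal projection $\mathbf P$ onto this subspace is block circulant, so its diagonal entries are at most $n/N$. Define $\theta$ by

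$$\frac{\theta n}N=\min\left\{\frac{\lambda n}N,\ \frac{L^2}{8m\log(4m|S|/|A|)}\right\}.$$

Our prior is $\mathcal N(0,\theta\mathbf P)$, conditioned on the event that all $m|S|$ coordinates at the points of $S$ have modulus at most $L/(2\sqrt m)$. By the sampling property, this prior lies in $\mathcal X_\infty$.

Before conditioning, each coordinate constraint fails with probability at most $|A|/(2m|S|)\le1/2$. Šidák's inequality [16] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The conditioning event thus has probability at least $e^{-|A|}\ge e^{-n}$. The prior density on the subspace is therefore at most $e^n(2\pi\theta)^{-n/2}$, and its differential entropy is at least $\frac n2\log(2\pi\theta)-n$.

The conditioning retains an initial segment of every ray from the origin, so $E\|\mathbf x\|^2\le n\theta$. Consequently,

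$$I(\mathbf x;\mathbf z)\le\tfrac12E\,\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x\le n\theta/(2\lambda)\le n/2 .$$

If $V$ is the Bayes risk, the conditional entropy of $\mathbf x$ given $\mathbf z$ is at most $\frac n2\log(2\pi eNV/n)$. Combining these bounds gives $V\ge e^{-4}\theta n/N$. $\square$

**Lemma 5.2** *If $A$ is nonempty and $|A+A|\le K|A|$, then $A$ has a sampling set with $|S|\le\exp(CK^5)|A|$.*

**Proof:** See Appendix D. $\square$

### 5.2 The Main Theorem

We use two results from additive combinatorics [18].

1. The Balog–Szemerédi–Gowers theorem: if $Q(B)\ge\epsilon|B|^3$, then some $A'\subset B$ satisfies $|A'|\ge|B|/K$ and $|A'+A'|\le K|A'|$, where $K\le C\epsilon^{-C}$.
2. Ruzsa's inequality: if $|A'+A'|\le K|A'|$, then $|A'-A'|\le K^2|A'|$.

**Theorem 5.1 (Characterization)** *For every system (4) and every $L>0$,*

$$\frac{c\,\mathcal E^C}{m\log2m}\min\{s^2,L^2\}\le R_\infty\le CmL^2\,\frac{\log(2\Lambda\max\{1,s/L\})}\Lambda.\tag{11}$$

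*Consequently, $\Gamma=\sup_LR_\infty^{\rm lin}/R_\infty$ satisfies (3). For fixed $m$:*

1. *$\Gamma$ is bounded over a family of systems if and only if $\mathcal E$ is bounded away from zero over that family.*
2. *Along a sequence of systems with fixed $s$ and $L$, we have $R_\infty\to0$ if and only if $\mathcal E\to0$.*

**Proof:** The upper bound in (11) is Theorem 4.1. For the lower bound, (7) provides a $u>0$ with $A_u\ne\emptyset$ and $3u^2Q(A_u)\ge\mathcal E|A_u|$. Since $u|A_u|\le1$ and $Q(A_u)\le|A_u|^3$, it follows that

$$Q(A_u)\ge(\mathcal E/3)|A_u|^3,\qquad u|A_u|\ge\sqrt{\mathcal E/3}.$$

Take $A'\subset A_u$ from the Balog–Szemerédi–Gowers theorem, with $K\le C\mathcal E^{-C}$. Let $A=A'\cup(-A')\subset A_u$. Then

$$|A+A|\le3K^2|A|,\qquad u|A|\ge c\mathcal E^C,\qquad q\ge s^2u\ \text{ on }A .$$

Lemmas 5.1 and 5.2 now give the lower bound.

By (5), $R_\infty^{\rm lin}\le\min\{s^2,L^2\}$ for all $L$, and $R_\infty^{\rm lin}\ge s^2/3$ when $L=s$. Together with (11), these inequalities give (3) and both conclusions. $\square$

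**Remark:** The proof extracts from $\mathcal E$ a set with small doubling that carries a substantial part of the spectrum. Conversely, if $\mu\ge u$ on a symmetric set $A$ with $|A+A|\le K|A|$, then

$$\mathcal E\ge(u|A|)^3/K.\tag{12}$$

This justifies the description of the criterion in the introduction.

## 6 Examples

### 6.1 The Direct and Symmetric Models

In the direct and symmetric models of [1], the matrices $\mathbf H$ and $\mathbf C$ each have one common diagonal block and one common off-diagonal block. Hence $\mu$ is constant on $\widehat G\setminus\{0\}$. Either this set or $\{0\}$ carries at least half the mass, and (12) gives $\mathcal E\ge1/16$. For known $\mathbf H$ and Gaussian noise, the shrunken LS estimator is therefore within a factor $Cm\log2m$ of minimax, for every $N$ and $L$.

### 6.2 Recovery from a Noisy Gradient

Let $G=\mathbb Z_M^2$ with $M\ge4$, so that $N=M^2$, and let $m=1$. We observe

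$$\mathbf y_k=\left(x_{k+(1,0)}-x_k,\ \ x_{k+(0,1)}-x_k,\ \ N^{-1/2}\operatorname{avg}_ix_i\right)+\mathbf w_k,\qquad\mathbf C=\sigma^2\mathbf I .$$

Together, the third components amount to one reading of the mean with variance $\sigma^2$.

**Proposition 6.1** *For all $\sigma,L>0$, we have $R_\infty^{\rm lin}\asymp\min\{\sigma^2\log N,L^2\}$, whereas*

$$c\min\{\sigma^2\log N,\ \sigma L,\ L^2\}\le R_\infty\le C\min\{\sigma^2\log N,\ \sigma L\log\log N,\ L^2\}.$$

**Proof:** We have $q(0)=\sigma^2$, and otherwise

$$q(\omega)=\frac{\sigma^2}{4N\left(\sin^2(\pi\omega_1/M)+\sin^2(\pi\omega_2/M)\right)}\asymp\frac{\sigma^2}{|\omega|^2},$$

where $|\omega|$ is the distance to zero in the maximum norm. Thus $s^2\asymp\sigma^2\log N$ and $\kappa\asymp\sigma$. The linear rate and the upper bound follow from (5) and Theorem 4.2.

For the lower bound, consider $A_0=\{0\}$ and the rings $A_j=\{2^{j-1}\le|\omega|<2^j\}$ for $1\le j<J=\lfloor\log_2M\rfloor$. They satisfy $|A_j|\ge4^j$ and $|A_j+A_j|\le16|A_j|$, and $q\ge c\sigma^24^{-j}$ on $A_j$.

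On each of $\ell\le J$ of these sets, take the prior given by Lemmas 5.1 and 5.2 with amplitude $L/\ell$. The sum of independent draws lies in $\mathcal X_\infty$. The noise components on different sets are independent, so the Bayes risks add. This gives $R_\infty\ge c\ell\min\{\sigma^2,L^2/\ell^2\}$. Choose $\ell=\min\{J,\lceil L/\sigma\rceil\}$. $\square$

At $L=s$, the gain is at least $c\sqrt{\log N}/\log\log N$. Each ring contributes at least $c(\log N)^{-3}$ to (2), so $\mathcal E\ge c(\log N)^{-2}$. A power of $1/\mathcal E$ is therefore necessary on the right side of (3).

### 6.3 A Five-Point Wave Filter

On the same grid, let

$$\mathbf y_k=\left(\tfrac12\sum_{i\sim k}x_i-x_k,\ \ \epsilon x_k\right)+\mathbf w_k,\qquad\epsilon=N^{-1/4},\quad\mathbf C=\sigma^2\mathbf I,$$

where the sum is over the four neighbors of $k$. The first filter has symbol $h(\theta)=\cos\theta_1+\cos\theta_2-1$ at $\theta=2\pi\omega/M$. Put $A(\rho)=\{\omega:|h|\le\rho\}$. Let $\mathbf P$ be the projection onto the frequencies in $A(\sqrt\epsilon)$, and let $\mathbf P^\perp=\mathbf I-\mathbf P$.

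**Proposition 6.2** *Let $L=s$ and let $N$ be sufficiently large. Then $R_\infty^{\rm lin}\ge L^2/3$, whereas*

$$\frac{cL^2}{\log N}\le R_\infty\le\frac{CL^2\log\log N}{\log N}.$$

*Moreover, the quadratic program*

$$\hat{\mathbf x}=\operatorname*{argmin}_{\mathbf x\in\mathcal X_\infty}\ \|\mathbf z-\mathbf x\|^2+\epsilon^{-1/4}\|\mathbf P^\perp(\mathbf z-\mathbf x)\|^2\tag{13}$$

*has worst-case MSE at most $CL^2/\sqrt{\log N}$.*

**Proof:** The linear bound is (5). For $|t|\le1/2$, the curve $h=t$ is smooth. Its curvature is a nonzero multiple of $(1+t)(1-\cos\theta_1\cos\theta_2)$, so it does not vanish.

Let $\epsilon\le\rho\le1/4$. Since $\rho M\to\infty$, we have $|A(\rho)|\asymp\rho N$. Smooth measures on curves of nonvanishing curvature have Fourier decay $O(|k|^{-1/2})$ [19, Chapter VIII]. Integrating over the level curves, we see that the indicator of the strip $\{|h|\le2\rho\}$ in the continuous torus has Fourier coefficients at most $C\rho(1+|k|)^{-1/2}$. Their squares sum to at most $C\rho$. Splitting at $|k|=1/\rho$, we find that their fourth powers sum to at most $C\rho^4\log N$.

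This sum is the measure of the additive quadruples in the strip. Each quadruple in $A(\rho)$ accounts for a grid cell of measure $N^{-3}$. Hence

$$|A(\rho)|\le C\rho N,\qquad Q(A(\rho))\le CN^3\rho^4\log N .$$

Both bounds hold trivially for $\rho>1/4$.

Since $q=\sigma^2/(N(h^2+\epsilon^2))$, it follows that $\mu\asymp\epsilon/(N(h^2+\epsilon^2))$. Summing over $\rho=\epsilon,2\epsilon,4\epsilon,\dots$ gives

$$\mathcal E\le C\sum_\rho\left(\frac\epsilon{N\rho^2}\right)^3Q(A(\rho))\le C\epsilon\log N .$$

As $\mathcal E\ge N^{-3}$, we conclude that $\Lambda\asymp\log N$. Theorem 4.1 gives the upper bound on $R_\infty$. Lemma 5.1, with $A=A(\epsilon)$ and $S=G$, gives the lower bound.

To analyze (13), scale so that $L=s=1$, and put $A=A(\sqrt\epsilon)$. The same dyadic decomposition gives $\mu(\widehat G\setminus A)\le C\sqrt\epsilon$. The triangle inequality for the $L_4$ norm of the Fourier transform gives

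$$\|\mu*\mu\|^{1/2}\le C\sum_\rho\frac\epsilon{N\rho^2}\,Q(A(\rho))^{1/4}\le C\left(\frac{\log N}N\right)^{1/4}.$$

For $r\ge2$, the convolution powers of $\mu$ therefore satisfy

$$\mu^{*r}(A)\le|A|^{1/2}\|\mu*\mu\|\le C\epsilon^{1/4}\sqrt{\log N}.\tag{14}$$

For $\tau\ge1$ write $\phi(t)=\tau^{-1}e^{-\tau^2/2}\sinh(\tau t)=t+\psi(t)$. Then $E|\phi(\xi_k)|\le1/\tau$ and $E\psi(\xi_k)^2\le e^{\tau^2}$. The Hermite expansion of $\psi$ starts in degree three. Thus the normalized spectrum of the field $\psi(\xi_k)$ is a mixture of the measures $\mu^{*r}$, $r\ge3$.

Let $\mathbf d=\hat{\mathbf x}-\mathbf x$ and $\alpha=\epsilon^{-1/4}$. The optimality condition for (13) implies

$$\|\mathbf d\|^2+\alpha\|\mathbf P^\perp\mathbf d\|^2\le\langle\boldsymbol\xi,\mathbf d\rangle+\alpha\langle\mathbf P^\perp\boldsymbol\xi,\mathbf P^\perp\mathbf d\rangle .$$

In the first inner product, substitute $\boldsymbol\xi=\phi(\boldsymbol\xi)-\mathbf P\psi(\boldsymbol\xi)-\mathbf P^\perp\psi(\boldsymbol\xi)$. Using $|d_k|\le2$ and $2ab\le a^2+b^2$, we obtain

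$$\|\mathbf d\|^2\le4\|\phi(\boldsymbol\xi)\|_1+\|\mathbf P\psi(\boldsymbol\xi)\|^2+\alpha^{-1}\|\psi(\boldsymbol\xi)\|^2+\alpha\|\mathbf P^\perp\boldsymbol\xi\|^2 .$$

By (14), the MSE is at most $4/\tau+Ce^{\tau^2}\epsilon^{1/4}\sqrt{\log N}$. Take $\tau^2=\frac18\log(1/\epsilon)$. $\square$

This example shows that, at $L=s$, the upper bound in (11) cannot be improved by more than a factor of order $\log\Lambda$. We do not know whether the factors $\log\log N$ in Propositions 6.1 and 6.2 are necessary.

## A Proof of Lemma 3.2

Write $\mu_i=\mu(\omega_i)$. If $\mu_2$ is the smallest of $\mu_0,\mu_1,\mu_2$, then

$$\frac{3\mu_0\mu_1\mu_2}{\mu_0+\mu_1+\mu_2}\le\frac32\sqrt{\mu_0\mu_1}\,\min_i\mu_i .$$

Over the triples adding up to $\eta$, we have $\sum\mu_0\mu_1=1$. Allowing three positions for the minimum, the Cauchy–Schwarz inequality gives

$$B_2(\eta)\le\tfrac92s^4\left(\sum\min_i\mu_i^2\right)^{1/2}.$$

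The number of such triples in $A_u$ is $\sum_{a\in A_u}(1_{A_u}*1_{A_u})(\eta-a)\le|A_u|^{1/2}Q(A_u)^{1/2}$. By (7),

$$\sum\min_i\mu_i^2\le2\int_0^\infty u\,|A_u|^{1/2}Q(A_u)^{1/2}du\le2\sqrt{\mathcal E/3}.$$

This proves the first claim.

For the second, choose in each tuple a position of largest weight $q_{\max}$, and a different position of smallest weight $q_{\min}$. There are at most $r(r+1)$ choices. Suppose that $2^{-j-1}<q_{\min}/q_{\max}\le2^{-j}$. Since $\bar q\ge q_{\max}/(r+1)$, the summand is at most $(r+1)2^{-j}q_{\max}$ times the product of the other $r-1$ weights.

The weights in any interval $(a,2a]$ have total at most $2\kappa^2$. Each of the other $r-1$ weights lies in one of $j+1$ such intervals determined by $q_{\max}$. The frequency carrying $q_{\min}$ is determined by all the other frequencies. Therefore

$$B_r(0)\le r(r+1)^2s^2\sum_{j\ge0}2^{-j}\left(2(j+1)\kappa^2\right)^{r-1}.$$

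The claim follows from $(j+1)^{r-1}\le2^{r-1}(r-1)!\,e^{(j+1)/2}$ and $e^{1/2}<2$. $\square$

## B Proof of Lemma 4.2

Denote the minimum by $\delta$. By Gaussian integration by parts, it is attained at $a=E\Theta'(h)\in[-1,1]$ and $b'=b\le1$. Put $\rho=3/b\ge3$, and define the entire functions

$$M(\zeta)=\int e^{\zeta x}d\nu(x),\qquad U(\zeta)=M'(\zeta)-(a+b\zeta)M(\zeta).$$

For real $h$ we have $U(h)=(\Theta'(h)-a-bh)M(h)$. In particular, $|U(\rho)|\ge e^{-\rho}$.

Let $\|\cdot\|_I$ be the root mean square on $I=[-1/s,1/s]$. On $I$ we have $M\le e$, and the density of $h$ is at least $0.48$ times the uniform density. Hence $\|U\|_I\le4\sqrt\delta$.

On the circle $|\zeta|=8\rho$ we have $|U|\le26e^{8\rho}$. By Cauchy's estimates, the Taylor polynomial $P$ of $U$ of degree $d$ satisfies

$$|U(h)-P(h)|\le4e^{8\rho}\left(\frac{|h|}{8\rho}\right)^d,\qquad|h|\le\rho .$$

Expansion in Legendre polynomials gives $\max_I|P|\le(d+1)\|P\|_I\le2^d\|P\|_I$. Chebyshev's growth bound gives $|P(\rho)|\le(2\rho s)^d\max_I|P|$. Combining these estimates,

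$$e^{-\rho}\le4e^{8\rho}8^{-d}+(4\rho s)^d\left(4\sqrt\delta+4e^{8\rho}(8\rho s)^{-d}\right)\le8e^{8\rho}2^{-d}+4(4\rho s)^d\sqrt\delta .$$

For $d=\lceil15\rho\rceil$, the first term on the right is at most $e^{-\rho}/2$. Thus $\sqrt\delta\ge e^{-\rho}(4\rho s)^{-d}/8$, which proves the lemma. $\square$

## C Proof of Lemma 4.3

The function $r(u)=\theta/(1+\theta)$, where $\theta=(u/E|Z|^p)^{2/p}$, is increasing and concave. Let $\lambda>0$ be its slope at $u=E|\alpha Z|^p$. If $\nu=\mathcal N(a,\theta)$ with $\theta\ge0$, then $E|X|^p\ge\theta^{p/2}E|Z|^p$. Consequently,

$$\operatorname{mmse}(\nu)\le r(E|X|^p)\le\frac{\alpha^2}{1+\alpha^2}+\lambda\left(E|X|^p-E|\alpha Z|^p\right).\tag{15}$$

Suppose that for each $j$ some $\nu_j$ violates the lemma with $C_*=j$. Since $\operatorname{mmse}\le1$, the $p$th moments of the $\nu_j$ are bounded and $\delta(\nu_j)\to0$. Along a subsequence, $\nu_j$ converges weakly to some $\nu$. The ratio formula for the posterior mean shows that $\eta_{\nu_j}\to\eta_\nu$ locally uniformly.

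By Markov's inequality, there is a bounded sequence $x_j$ with

$$\min_{a,b}E(\eta_{\nu_j}(x_j+Z)-a-bZ)^2\to0 .$$

On each bounded interval, $\eta_\nu$ is therefore an $L_2$ limit of affine functions. Hence $\eta_\nu$ is affine. But $\eta_\nu(y)$ is the derivative of $\log\int e^{xy}e^{-x^2/2}d\nu(x)$. By uniqueness of the Laplace transform, $e^{-x^2/2}\nu$ is a multiple of a possibly degenerate Gaussian measure. The same is then true of $\nu$, so (15) holds for $\nu$.

On the other hand, $\operatorname{mmse}(\nu)$ is the infimum of $E(Z-f(X+Z))^2$ over bounded continuous $f$, so it is weakly upper semicontinuous. The $p$th moment is weakly lower semicontinuous. Passing to the limit, we find that $\nu$ violates (15) by at least $\epsilon$, a contradiction. $\square$

## D Proof of Lemma 5.2

By the Green–Ruzsa form of Freiman's theorem [17, Theorem 1.1], there are a subgroup $U\subset\widehat G$, frequencies $\omega_i$ and positive integers $\ell_i$ such that

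$$A\subset\omega_0+U+\left\{\sum_{i=1}^dn_i\omega_i:0\le n_i<\ell_i\right\},$$

where

$$d\le CK^4\log(K+2),\qquad|U|\prod_i\ell_i\le\exp\left(CK^4\log^2(K+2)\right)|A| .$$

Translating $A$ changes neither its doubling nor its sampling sets, so we may assume $\omega_0=0$.

Put $\epsilon=1/(6\sqrt K)$. Partition $G$ into cells according to the values $(\chi_\omega(k))_{\omega\in U}$ and, for each $i$, the position of $\chi_{\omega_i}(k)$ among $\lceil2\pi d\ell_i/\epsilon\rceil$ equal arcs of the circle. Let $S$ contain one point from each nonempty cell. Then

$$|S|\le|U|\prod_i(8d\ell_i/\epsilon)\le\exp(CK^5)|A| .$$

If $k,k'$ lie in one cell and $b=k-k'$, then $|\chi_\omega(b)-1|$ is at most $\epsilon$ on $A$ and at most $2\epsilon$ on $A+A$.

Write $D_B=\sum_{\omega\in B}\chi_\omega$, and let $\Psi=D_{A+A}\overline{D_A}/|A|$. The Fourier coefficients of $\Psi$ equal one on $A$. Thus $f(k)=\operatorname{avg}_if(i)\Psi(k-i)$ for every $f$ with frequencies in $A$. By the Cauchy–Schwarz inequality and Parseval's identity,

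$$\operatorname{avg}_i|\Psi(i+b)-\Psi(i)|\le3\epsilon\sqrt{|A+A|/|A|}\le\tfrac12 .$$

Hence $|f(k)-f(k')|\le\frac12\max_G|f|$ within each cell, and $S$ is a sampling set. $\square$
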